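\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\alg}{\mbox{CExp$^2$}}
\newcommand{\Nie}{N^{\mathrm{ie}}}
\newcommand{\Nge}{N^{\mathrm{ge}}}
\newcommand{\Dge}{\Delta^{\mathrm{ge}}}
\newcommand{\Dmin}{\Delta'_{\min}}
\newcommand{\Dmax}{\Delta'_{\max}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof of Optimal Regret for\\ Collaborative Learning in Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the collaborative bandit model, where agents observe local rewards but are judged on weighted averages of the rewards of all agents. Shidani and Vakili proved that their algorithm \alg{} has regret within an absolute constant factor of the lower bound $c^*\log T$. We give a short and elementary proof of this theorem, for the same algorithm and the same fallback policy. Its only probabilistic estimate is one union bound over sub-Gaussian sums with fixed sample sizes. It uses no martingale inequality and no sample complexity theorem for best arm identification. It also yields a smaller constant: the regret is at most $(144+o(1))\,c^*\log T$.
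\end{abstract}

\section{Introduction}

A learner in a multi-armed bandit problem repeatedly chooses among arms with unknown reward distributions. Its \emph{regret} is the reward it loses by not knowing the best arm in advance. Over $T$ rounds, the smallest achievable regret grows like $\log T$, with a coefficient determined by the instance \citep{lai1985}.

The collaborative model of \citet{reda2022}, which extends the personalized federated model of \citet{shi2021}, has $M$ learners and $K$ arms. Each learner, or agent, sees only its own \emph{local} rewards. The value of an arm to that agent is its \emph{mixed} reward, a weighted average of the local rewards of all agents. An agent may therefore have to sample an arm for the benefit of others. The agents must decide how to divide this work while communicating rarely.

\subsection{Related Work and Contribution}

\citet{reda2022} proved an asymptotic lower bound $c^*\log T$ on the regret, where $c^*$ is the value of an allocation program. \citet{shidani2024} matched it up to an absolute constant with \alg{}. This algorithm explores uniformly, explores again according to an estimated allocation, and then runs a test. Depending on the outcome, it either commits to the empirically best arms or switches to a fallback policy.

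Theirs is the only proof of this result that we know. It applies the time-uniform mixture martingale inequality of \citet{kaufmann2021} at two confidence levels and relates the two resulting events to the test. It bounds the cost of the allocation separately for accurate and inaccurate estimates. For the fallback policy, it invokes the sample complexity theorem of \citet{reda2022} and compares a second allocation program with $c^*$.

Our proof starts from the observation that \emph{any fixed power of $\log T$ may be lost in the failure probabilities and in the cost of the fallback}. The initial exploration fails with probability smaller than every negative power of $\log T$. The test, when read as a test on the difference of two arms, accepts a wrong arm with probability about $T^{-2}$, whereas $T^{-1}$ would suffice. Since no sample size in the exploration exceeds $\log^2T$, we can afford a union bound over all matrices of sample sizes, and the adaptivity of the sampling then plays no role.

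The analysis thus reduces to comparing one random variable $Z$, the largest standardized estimation error, with three thresholds:
\begin{itemize}
\item If $Z\le(\log T)^{1/8}$, then \alg{} commits correctly at cost $(144+o(1))\,c^*\log T$.
\item If $Z\le\sqrt{2\log T}$, then the fallback policy finds the best arms in $O(\log T)$ rounds.
\item If $Z\le2\sqrt{\log T}$, then the test does not accept a wrong arm.
\end{itemize}
Each implication is deterministic. The martingale inequality, the sample complexity theorem and the second allocation program are no longer needed. The step we retain from earlier work is the comparison of allocations in Lemma~\ref{lem:oracle}, which we prove in full.

\subsection{Paper Structure}

Section~\ref{sec:PF} sets up the model and defines $Z$. Section~\ref{sec:alg} recalls the algorithm and states the results, and Section~\ref{sec:anal} proves the theorem. The appendices contain further references and the proofs of three lemmas.

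\section{Problem formulation}\label{sec:PF}

There are $K\ge2$ arms and $M$ agents, and we write $[n]=\{1,\dots,n\}$. In round $t\in[T]$, agent $m$ pulls an arm $\pi_m(t)$. A pull of arm $k$ by agent $m$ returns an independent sample from a fixed $\sigma$-sub-Gaussian distribution with mean $\mu_{k,m}$. We measure rewards in units of $\sigma$, so that $\sigma=1$. This is the normalization for which $c^*$ and the confidence widths of \alg{} are defined.

The known weights $w_{n,m}\ge0$ satisfy $\sum_nw_{n,m}=1$, and the mixed means are $\mu'_{k,m}=\sum_nw_{n,m}\mu_{k,n}$. Each agent $m$ has a unique arm $k^*_m$ of largest mixed mean. The regret is
\[
\Rc(T)=\E\Big[\sum_{m=1}^M\sum_{t=1}^T\big(\mu'_{k^*_m,m}-\mu'_{\pi_m(t),m}\big)\Big].
\]
A communication round is a round in which the agents exchange their sample means through a server.

The gap matrix $D$, denoted $\tilde\Delta'$ by \citet{shidani2024}, is
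\begin{equation}\label{eq:gap}
D_{k,m}=\Big|\max_{j\ne k}\,(\mu'_{j,m}-\mu'_{k,m})\Big|.
\end{equation}
For a suboptimal arm this is the usual gap, and the best arm is assigned the gap of the second best. Hence the minimum of column $m$ is attained at least twice, once at $k^*_m$. The smallest and largest entries of $D$ are denoted by $\Dmin$ and $\Dmax$.

Inequalities between $K\times M$ matrices are entrywise, and $\ip{q}{D}=\sum_{k,m}q_{k,m}D_{k,m}$. For $q\ge0$ put
\begin{equation}\label{eq:v}
v_{k,m}(q)=\sum_{n=1}^M\frac{w_{n,m}^2}{q_{k,n}}\le\frac1{\min_nq_{k,n}},
\end{equation}
where a term with $w_{n,m}=0$ is zero. The inequality holds because $\sum_nw_{n,m}^2\le1$.

Throughout, $L=\log T$. The instance is fixed and $T$ is large. Unless stated otherwise, $O(\cdot)$ and $o(\cdot)$ refer to $T\to\infty$ and may depend on the instance, but never on the observed rewards.

\subsection{Regret Lower Bound}

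The complexity of an instance is
\begin{equation}\label{eq:cstar}
c^*=\min\Big\{\sum_m\sum_{k\ne k^*_m}p_{k,m}D_{k,m}\ :\ p\ge0,\ \ \sum_{n:\,k^*_n\ne k}\frac{w_{n,m}^2}{p_{k,n}}\le\frac{D_{k,m}^2}2\ \text{ for all }k,m\Big\}.
\end{equation}
We have $c^*>0$, since $w_{n,m}>0$ forces $p_{k,n}>0$ for every $k\ne k^*_n$. For unit-variance Gaussian rewards, \citet{reda2022} showed that $\liminf\Rc(T)/\log T\ge c^*$ for every algorithm whose regret is subpolynomial on all instances. We quote this only to explain the role of $c^*$. The algorithm uses a related program that does not refer to the best arms.

\begin{definition}
For a matrix $\Delta$ with positive entries, the oracle $\Pc(\Delta)$ returns a minimizer of $\ip{q}{\Delta}$ over the matrices $q\ge0$ that satisfy $v_{k,m}(q)\le\Delta_{k,m}^2/2$ for all $k,m$.
\end{definition}

\subsection{Confidence Intervals}

We may draw the rewards in advance, as a table containing one i.i.d.\ sequence for each pair $(k,n)$. The $s$-th recorded pull of arm $k$ by agent $n$ returns the $s$-th term of its sequence. For a matrix $N$ of positive integers, let $\hat\mu_{k,n}(N)$ be the average of the first $N_{k,n}$ terms, and let $\hat\mu'_{k,m}(N)=\sum_nw_{n,m}\hat\mu_{k,n}(N)$. The empirical gaps $\hat D(N)$ are given by \eqref{eq:gap} with $\hat\mu'(N)$ in place of $\mu'$.

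The algorithm uses the widths
\[
\Omega_{k,m}(N)=\sqrt{\beta(N_{k,\cdot})\,v_{k,m}(N)},\qquad
\beta(N_{k,\cdot})=2g_M\Big(\frac1{KMT}\Big)+4\sum_{n=1}^M\log(4+\log N_{k,n}),
\]
and the number $B=\beta(T,\dots,T)$. Here $g_M$ is a calibration function from \citet{kaufmann2021}. Only its size matters to us: $\log(1/\delta)\le g_M(\delta)=(1+o(1))\log(1/\delta)$ as $\delta\to0$. For sample sizes at most $T$, this gives
\begin{equation}\label{eq:beta}
2L\le\beta(N_{k,\cdot})\le B=(2+o(1))L.
\end{equation}

Let $\Nc$ be the set of $K\times M$ matrices with integer entries between $1$ and $L^2$, and define
\[
Z=\max_{N\in\Nc}\ \max_{m}\ \max_{j\ne k}\
\frac{\big|\big(\hat\mu'_{j,m}(N)-\hat\mu'_{k,m}(N)\big)-\big(\mu'_{j,m}-\mu'_{k,m}\big)\big|}{\sqrt{v_{j,m}(N)+v_{k,m}(N)}}.
\]
Fix $N,m,j,k$. The expression inside the absolute value is a linear combination of independent centered $1$-sub-Gaussian variables, and its squared coefficients add up to $v_{j,m}(N)+v_{k,m}(N)$. By the Chernoff bound, the ratio exceeds $z>0$ with probability at most $2e^{-z^2/2}$. Since $|\Nc|\le L^{2KM}$, a union bound gives
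\begin{equation}\label{eq:tail}
\Prob(Z>z)\le K^2M\,L^{2KM}e^{-z^2/2}=L^{O(1)}e^{-z^2/2}.
\end{equation}
This is our only probabilistic estimate. Note that $Z$ controls the error at every $N\in\Nc$, including an $N$ chosen after seeing the data.

\section{The Algorithm and Its Regret Guarantee}\label{sec:alg}

\subsection{Description of the \texorpdfstring{\alg}{CExp2} Algorithm}

We recall the three phases of Algorithm~1 of \citet{shidani2024}. Put $\tau_1=\lceil\sqrt L\rceil$ and $\ell=\log\log T$.

\paragraph{Initial Exploration:}
Every agent pulls every arm $\tau_1$ times, and the agents communicate. Let $\Nie$ be the matrix whose entries all equal $\tau_1$.

\paragraph{Guided Exploration:}
Let $\Dge$ be $\hat D(\Nie)$ with each entry clipped to $[1/\ell,\ell]$, and let $q=\Pc(\Dge)$. The agents raise their sample sizes to
\[
\Nge_{k,m}=\max\{\tau_1,\lceil18Bq_{k,m}\rceil\}
\]
and communicate again. An agent that finishes early plays its empirically best arm from the initial exploration while it waits, without recording the rewards.\footnote{\citet{shidani2024} leave the waiting rounds implicit and charge no regret for them. We follow the suggestion of \citet{reda2022} that an idle agent exploit, and we do charge for these rounds.}

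\paragraph{Exploitation or Switch to $\pi'$:}
The agents test whether\footnote{The original test writes the width with time argument $T$. We evaluate it at the sample sizes available when the test is run. The proof is unchanged if $\beta$ is replaced by its upper bound $B$ in the test, since only \eqref{eq:beta} is used.}
\begin{equation}\label{eq:test}
\Omega_{k,m}(\Nge)<\tfrac12\hat D_{k,m}(\Nge)\qquad\text{for all }k,m.
\end{equation}
If so, each agent $m$ commits until time $T$ to an arm maximizing $\hat\mu'_{k,m}(\Nge)$. Otherwise they discard their data and follow the fallback policy $\pi'$ of Section~\ref{sec:fallback}.

\begin{theorem}\label{thm:main}
On every instance, \alg{} with W-CPE-Reg as $\pi'$ satisfies
\[
\Rc(T)\le(144+o(1))\,c^*\log T.
\]
\end{theorem}

In particular, there is a $T_0$ such that $\Rc(T)\le145\,c^*\log T$ for all $T\ge T_0$. This implies the main theorem of \citet{shidani2024}, which states that
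\[
\Rc(T)=O\Big(c^*\log T+\frac{(\Dmax)^2}{\Dmin}(\log\log T)^4\Big)\qquad\text{for all }T\ge T_0,
\]
with an absolute implied constant. In both statements $T_0$ depends on the instance. The leading term of the original analysis works out to $1728\,c^*\log T$. The guarantee on communication also follows, as we show in Appendix~\ref{app:comm}.

\begin{lemma}\label{lem:comm}
For every fixed $a>0$, \alg{} uses exactly two communication rounds with probability $1-o(L^{-a})$, and $2+o(L^{-a})$ communication rounds in expectation.
\end{lemma}

\subsection{The Fallback Policy \texorpdfstring{($\pi'$)}{}}\label{sec:fallback}

W-CPE-Reg runs the elimination algorithm W-CPE-BAI \citep[Algorithm~1]{reda2022} at confidence level $1/T$ and then commits to its output. Initially every agent pulls every arm once, the active sets are $A_m=[K]$, and the target accuracies are $\varepsilon_{k,m}=1$. Phase $r=0,1,\dots$ consists of the following steps.
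\begin{enumerate}
\item Find $u\ge0$ minimizing $\sum_{k,m}u_{k,m}$ subject to $v_{k,m}(u)\le\varepsilon_{k,m}^2$ for all $k,m$.
\item For each arm $k$, make the fewest additional pulls after which the sample sizes satisfy $N_{k,n}\ge\beta(N_{k,\cdot})\,u_{k,n}$ for all $n$. Then communicate. Waiting agents may play any arm and do not record the rewards.
\item Remove $k$ from $A_m$ if $\hat\mu'_{j,m}(N)-\hat\mu'_{k,m}(N)>\Omega_{j,m}(N)+\Omega_{k,m}(N)$ for some $j\in A_m$.
\item Halve $\varepsilon_{k,m}$ if $k$ remains in $A_m$ and $|A_m|>1$.
\end{enumerate}
Once every $A_m$ is a singleton, each agent plays its remaining arm. A crude bound on this policy is enough for us. It is proved in Appendix~\ref{app:fallback}.

\begin{lemma}\label{lem:fallback}
Over $T$ rounds, the regret $\Rc^{\pi'}(T)$ of W-CPE-Reg and its expected number of communication rounds are at most $L^{O(1)}$.
\end{lemma}

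\section{Analysis}\label{sec:anal}

We need one fact about the oracle. It combines the factor $4$ comparison of \citet{reda2022} with the rescaling argument of \citet{shidani2024}, and is proved in Appendix~\ref{app:oracle}.

\begin{lemma}\label{lem:oracle}
If $\rho\ge1$ and $D/\rho\le\Delta\le\rho D$, then $\ip{\Pc(\Delta)}{D}\le4\rho^4c^*$.
\end{lemma}

We now prove Theorem~\ref{thm:main}. Below, $\hat\mu'$, $v$ and $\Omega$ without an argument are evaluated at $\Nge$.

\paragraph{Length of the Exploration:}
The entries of $\Dge$ lie in $[1/\ell,\ell]$. By \eqref{eq:v}, the matrix with all entries equal to $2\ell^2$ is feasible for $\Pc(\Dge)$. Therefore $q_{k,m}/\ell\le\ip{q}{\Dge}\le2KM\ell^3$, and so $\Nge_{k,m}=O(\ell^4L)$. Thus, for large $T$ and whatever the rewards, $\Nie$ and $\Nge$ belong to $\Nc$, and the exploration ends within $KL^2<T$ rounds.

\paragraph{Regret when $Z\le L^{1/8}$:}
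All entries of $\Nie$ and $\Nge$ are at least $\sqrt L$. By \eqref{eq:v} and the definition of $Z$, every difference $\mu'_{j,m}-\mu'_{k,m}$ is estimated at both stages with error at most
\[
Z\sqrt{2/\sqrt L}\le\sqrt2\,L^{-1/8}=o(1).
\]
Hence, for large $T$, the empirically best arms are the true ones at both stages. By \eqref{eq:gap}, both $\hat D(\Nie)$ and $\hat D(\Nge)$ lie between $D/\rho$ and $\rho D$ for some deterministic $\rho=1+o(1)$. As $\ell\to\infty$, the clipping has no effect, so $\Dge=\hat D(\Nie)$.

From \eqref{eq:beta}, the inequality $\Nge\ge18Bq$ and the feasibility of $q$, we get
\[
\Omega_{k,m}\le\sqrt{\frac{v_{k,m}(q)}{18}}\le\frac{\Dge_{k,m}}6\le\frac{\rho^2}6\hat D_{k,m}(\Nge)<\frac12\hat D_{k,m}(\Nge).
\]
The test \eqref{eq:test} is therefore passed, and neither waiting nor exploitation incurs regret. By Lemma~\ref{lem:oracle}, the regret of the whole run is at most
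\begin{equation}\label{eq:good}
\ip{\Nge}{D}\le18B\ip{q}{D}+KM\tau_1\Dmax\le72\rho^4Bc^*+O(\sqrt L)=(144+o(1))\,c^*L.
\end{equation}

\paragraph{A Wrong Commitment Requires $Z>2\sqrt L$:}
Suppose that the test is passed and agent $m$ commits to an arm $j$ other than $k=k^*_m$. Put $d=\hat\mu'_{j,m}-\hat\mu'_{k,m}\ge0$. Since $j$ is empirically best, the empirical gaps of both $j$ and $k$ are at most $d$. By \eqref{eq:beta} and \eqref{eq:test},
\[
2L\,(v_{j,m}+v_{k,m})\le\Omega_{j,m}^2+\Omega_{k,m}^2<\frac{d^2}2.
\]
The true difference $\mu'_{j,m}-\mu'_{k,m}$ is negative, so $Z\ge d/\sqrt{v_{j,m}+v_{k,m}}>2\sqrt L$.

\paragraph{Total Regret:}
Runs with $Z\le L^{1/8}$ are covered by \eqref{eq:good}. On any other run, the exploration costs at most $KML^2\Dmax$, waiting included. If the agents then switch, $\pi'$ reads a fresh reward table, independent of $Z$, and adds at most $\Rc^{\pi'}(T)$ in expectation. A correct commitment adds nothing, and a wrong one adds at most $MT\Dmax$. By \eqref{eq:tail} and Lemma~\ref{lem:fallback},
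\begin{align*}
\Rc(T)&\le(144+o(1))\,c^*L+\Prob\big(Z>L^{1/8}\big)\big(KML^2\Dmax+\Rc^{\pi'}(T)\big)\\
&\qquad+\Prob\big(Z>2\sqrt L\big)\,MT\Dmax\\
&\le(144+o(1))\,c^*L+L^{O(1)}e^{-L^{1/4}/2}+L^{O(1)}/T.
\end{align*}
The last two terms tend to zero, which proves Theorem~\ref{thm:main}. \qed

\section{Conclusion}

The order optimality of \alg{} follows from one union bound and one comparison of allocations. The union bound suffices because the sample sizes are polylogarithmic in the horizon and the algorithm tolerates polylogarithmic losses. For the same reason, Theorem~\ref{thm:main} holds with any fallback policy of polylogarithmic regret, and with any threshold satisfying \eqref{eq:beta}, such as $\beta=B=2\log T$.

\appendix

\section{Other related work}

A warm-up of length $\sqrt{\log T}$, followed by an estimated allocation and a rarely used recovery policy, appears in the linear bandit algorithm of \citet{lattimore2017}. Its analysis rests on a time-uniform inequality proved by peeling. \citet{dong2022} developed this design for general decision problems, and \citet{ren2024} for batched linear bandits. Splitting the regret according to a correct commitment, a switch or a wrong commitment is standard in this literature. The last two works run their tests on fresh samples, whereas \alg{} pools the samples of both phases.

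The tools behind \eqref{eq:tail} are classical. Reward tables are described by \citet{lattimore2020}, and a union bound over sample sizes is used in the analysis of UCB by \citet{auer2002}. It is also known that bounding a difference of two means directly gains up to a factor $\sqrt2$ in width over bounding each mean; see the introduction of \citet{kaufmann2021}. That gain is what makes the error probability of the test about $T^{-2}$.

\section{Proof of Lemma~\ref{lem:comm}}\label{app:comm}

The agents communicate exactly twice unless they switch to $\pi'$. By Section~\ref{sec:anal}, a switch requires $Z>L^{1/8}$, which has probability at most $L^{O(1)}e^{-L^{1/4}/2}=o(L^{-a})$. By Lemma~\ref{lem:fallback}, a switch adds at most $L^{O(1)}$ communication rounds in expectation, and the product is still $o(L^{-a})$. \qed

\section{Proof of Lemma~\ref{lem:fallback}}\label{app:fallback}

Fix an integer $R\ge0$ with $4\cdot2^{-R}<\Dmin$. In a phase $r\le R$, every target is at least $2^{-R}$. By \eqref{eq:v}, the matrix with all entries equal to $4^R$ is feasible in step~1, so $u_{k,n}\le KM4^R$. Hence $\lceil KM4^RB\rceil$ new pulls of each arm by each agent would satisfy step~2, provided the sample sizes stay below $T$. By induction on $r$, the sample sizes up to phase $R$ are $O(L)$. For large $T$, these phases therefore have $N\in\Nc$ and last $O(L)$ rounds in total. Step~2 also ensures that $\Omega_{k,m}(N)\le\sqrt{v_{k,m}(u)}\le\varepsilon_{k,m}$.

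Let $Z$ be computed from the reward table of $\pi'$, and suppose that $Z\le\sqrt{2L}$. By \eqref{eq:beta}, in these phases each difference $\mu'_{j,m}-\mu'_{k,m}$ is estimated with error at most
\[
\sqrt{2L\,\big(v_{j,m}(N)+v_{k,m}(N)\big)}\le\Omega_{j,m}(N)+\Omega_{k,m}(N).
\]
So step~3 does not remove $k^*_m$. Suppose another arm $k$ is still in $A_m$ at the start of phase $R$, and put $j=k^*_m$. Both arms have target $2^{-R}$, so
\[
\mu'_{j,m}-\mu'_{k,m}>4\cdot2^{-R}\ge2\big(\Omega_{j,m}(N)+\Omega_{k,m}(N)\big),
\]
and step~3 removes $k$. Thus all agents commit to their best arms within $O(L)$ rounds.

By \eqref{eq:tail}, the event $Z>\sqrt{2L}$ has probability at most $L^{O(1)}/T$. On this event the regret is at most $MT\Dmax$ and there are at most $T$ communication rounds. Both expectations are therefore at most $L^{O(1)}$. \qed

\section{Proof of Lemma~\ref{lem:oracle}}\label{app:oracle}

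Let $p$ attain the minimum in \eqref{eq:cstar}. The entries $p_{k^*_n,n}$ do not occur in that program, so we may set $p_{k^*_n,n}=\max_{k\ne k^*_n}p_{k,n}$. Since $D_{k^*_n,n}$ is the minimum of its column, $\ip{p}{D}\le2c^*$.

Fix $k$ and $m$. The minimum of column $m$ of $D$ is attained at least twice, so there is a $j\ne k$ with $D_{j,m}\le D_{k,m}$. Every agent $n$ with $k^*_n=k$ has $k^*_n\ne j$ and $p_{k,n}\ge p_{j,n}$. Therefore
\[
v_{k,m}(p)\le\sum_{n:\,k^*_n\ne k}\frac{w_{n,m}^2}{p_{k,n}}+\sum_{n:\,k^*_n\ne j}\frac{w_{n,m}^2}{p_{j,n}}\le\frac{D_{k,m}^2+D_{j,m}^2}2\le D_{k,m}^2\le\rho^2\Delta_{k,m}^2.
\]
Thus $2\rho^2p$ is feasible for $\Pc(\Delta)$, and
\[
\ip{\Pc(\Delta)}{D}\le\rho\,\ip{\Pc(\Delta)}{\Delta}\le2\rho^3\ip{p}{\Delta}\le2\rho^4\ip{p}{D}\le4\rho^4c^*,
\]
as claimed. \qed

\end{document}
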